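# Clarke stationarity of poll-only OrthoMADS in any polling order, for convex and semialgebraic composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poll directions of OrthoMADS are dense when collected over all iterations. The MADS theory needs density along a subsequence converging to the point under study, and this is usually assumed. We remove the assumption for OrthoMADS with an empty search step, when the objective is piecewise $C^1$ or has the form $\varphi\circ F$, with $F$ of class $C^1$ and $\varphi$ either convex or locally Lipschitz and semialgebraic. For every feasible set and every polling order, each refined point is Clarke stationary with respect to the hypertangent directions. If the objective is locally Lipschitz and semialgebraic and the iterates are bounded, then the poll size tends to zero and every accumulation point is stationary. The proofs show that, near a nonstationary point, a walk made of Halton–Householder steps cannot stay on a convex or algebraic hypersurface, so that simple decrease forces sufficient decrease. The iterates themselves need not converge, even on a convex quadratic.

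**Key words.** mesh adaptive direct search, opportunistic polling, Halton sequence, Householder transformation, Clarke stationarity

**AMS subject classifications.** 90C56, 90C30, 49J52, 65K05

## 1. Introduction

We study the problem

$$\min_{x\in\Omega} f(x),$$

where $f:\mathbb R^n\to\mathbb R$, $n\ge2$, is available only through its values, and $\Omega\subset\mathbb R^n$ only through a membership test.

OrthoMADS, due to Abramson, Audet, Dennis, and Le Digabel [1], is a deterministic member of the mesh adaptive direct search (MADS) class [3]. Its poll directions are the columns of Householder matrices built from the Halton sequence. It is proved in [1] that the normalized directions of the unsuccessful iterations are dense in the unit sphere. To conclude from [3] that a point $\hat x$ is Clarke stationary, however, one needs density of the directions used *along a subsequence converging to $\hat x$*. This follows from [1] when the iterates converge. When they do not, the directions might be shared among several accumulation points, none of which receives a descent direction.

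Density along the subsequence remains a hypothesis in the deterministic nonsmooth results surveyed in [5]. Audet [2] showed that pattern search can have infinitely many accumulation points, some of them nonstationary, on a $C^1$ function. Bouchet, Audet, and Bourdin [4, Example 1] gave a direct search with a search step and dense trial directions that has two nonoptimal refined points on $\|x\|_\infty$. The remedies we know use a different algorithm. They add a covering step [4], which even gives local optimality, or a random exploration step [8], or they solve a scalar equation along each direction of a cyclically dense sequence [10].

We ask whether the poll of OrthoMADS needs a remedy at all. The difficulty is opportunistic polling with simple decrease. A good descent direction may be available and yet be passed over for a point that is barely better. The iterates could then travel along a level set at almost no cost in $f$. This leads to a geometric question: *can consecutive Halton–Householder steps follow a level set?*

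We prove that, in the limit of small steps near a nonstationary point, they cannot follow a convex or algebraic one. Consecutive Halton points differ by rational translations, so consecutive steps are rational functions of a single vector. These functions have their complex poles on different quadrics, and two poles together rule out the relations that a level set would impose. With an empty search step and any polling order, we obtain the following results.

- Let $f$ be piecewise $C^1$, or let $f=\varphi\circ F$ with $F$ of class $C^1$ and $\varphi$ convex, or locally Lipschitz and semialgebraic. Then every refined point is stationary, whatever $\Omega$ is (Theorem 3.9 and Proposition 4.1).
- Bounded runs minimize every real-valued convex function over every closed convex set with nonempty interior (Corollary 4.2).
- If $f$ is locally Lipschitz and semialgebraic and the run is bounded, then the poll size tends to zero and every accumulation point is stationary (Theorem 4.3). The theory of [3] gives only that the limit inferior of the poll size is zero.

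These results cannot be obtained by proving that the iterates converge. Theorem 4.4 gives a convex quadratic on which they accumulate on a whole segment.

Section 2 recalls the algorithm. Section 3 contains the convergence analysis, section 4 gives the applications and the example, and section 5 discusses the scope of the results.

**Notation.** The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $DS$ is the Jacobian matrix of $S$. For $c\in\mathbb C^n$ we put $\rho(c)=c^Tc$, without conjugation. When $\rho(c)\neq0$,

$$h_i(c)=e_i-\frac{2c_i}{\rho(c)}\,c$$

is the $i$th column of the Householder reflection of $c$.

## 2. The OrthoMADS algorithm

Let $p_1,\dots,p_n$ be the first $n$ primes. The $i$th coordinate of the Halton point $u_t$ is $\sum_r a_rp_i^{-r-1}$, where $t=\sum_r a_rp_i^r$ in base $p_i$. Put $w(t)=2u_t-\mathbf 1$.

Iteration $k$ has an incumbent $x_k\in\Omega$, a mesh index $\ell_k$ with $\ell_0=0$, a poll size $\Delta_k=2^{-\ell_k}$, and a mesh size $\Delta_k^m=\min\{1,4^{-\ell_k}\}$. We call it a *record* iteration if $\ell_k=\max_{j\le k}\ell_j$, and a *fresh* iteration otherwise. Its Halton index is

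$$t_k=\ell_k+p_n\quad\text{(record)},\qquad t_k=1+\max_{j<k}t_j\quad\text{(fresh)}.$$

Let $q_k$ be the longest vector of the form $\operatorname{round}(\alpha w(t_k)/\|w(t_k)\|)$, $\alpha\ge0$, whose norm is at most $2^{|\ell_k|/2}$. It is nonzero [1, Lemma 3.3]. The poll points are

$$x_k\pm\Delta_k^m\|q_k\|^2h_i(q_k),\qquad i=1,\dots,n,$$

and they lie within $\Delta_k$ of $x_k$. If some poll point is feasible and has a smaller value than $x_k$, the iteration is successful: $x_{k+1}$ is *any* such point, and $\ell_{k+1}=\ell_k-1$. Otherwise $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$.

A *run* is any sequence generated in this way. This is the algorithm of [1] with an empty search step. It includes complete polling and opportunistic polling in every order, adaptive or not.

Rounding moves a vector by at most $\sqrt n/2$. For large $\ell_k$ the value $\alpha=2^{\ell_k/2}-\sqrt n/2$ is therefore admissible, and $\|q_k\|\ge2^{\ell_k/2}-\sqrt n$. Hence, as $\ell_k\to\infty$, the poll points are

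$$x_k\pm\Delta_k\bigl(h_i(w(t_k))+O(2^{-\ell_k/2})\bigr),\tag{1}$$

uniformly in $t_k$.

Let $U$ be the set of unsuccessful record iterations. If the iterates are bounded, then $\liminf\Delta_k=0$ [3]. Whenever $\liminf\Delta_k=0$, the set $U$ contains exactly one iteration of each mesh index $0,1,2,\dots$. A *refined point* is a limit of $x_k$ along unsuccessful iterations with $\Delta_k\to0$. Every bounded run has one.

As in [3], a vector $v$ is *hypertangent* to $\Omega$ at $\hat x$ if $x+td\in\Omega$ for all $x\in\Omega$ near $\hat x$, all $d$ near $v$, and all small $t>0$. We call $\hat x$ *stationary* if every hypertangent $v$ satisfies

$$f^\circ(\hat x;v):=\limsup_{\substack{x\to\hat x,\ t\downarrow0\\ x,\ x+tv\in\Omega}}\frac{f(x+tv)-f(x)}{t}\ \ge\ 0.$$

If $\hat x$ is interior to $\Omega$ and $f$ is Lipschitz near $\hat x$, this says that the Clarke subdifferential at $\hat x$ contains $0$.

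## 3. Convergence analysis

We first magnify a run by $1/\Delta_k$ and pass to a limit walk (section 3.1). We then study the complex poles of the walk (section 3.2), and deduce that it avoids algebraic and convex hypersurfaces (sections 3.3 and 3.4). Section 3.5 returns to the algorithm.

### 3.1. Limit walks

We use the standard description of the Halton sequence as an orbit of a group rotation [7]. Let $\mathbb G=\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_n}$ be the compact product of the groups of $p_i$-adic integers, with $\mathbb N$ embedded diagonally. The digit formula extends $w$ to a continuous map of $\mathbb G$ onto $[-1,1]^n$, which sends Haar measure to normalized Lebesgue measure.

Put $N_m=(p_1\cdots p_n)^m$. By the Chinese remainder theorem, any $N_m$ consecutive terms of an orbit $(\omega+j)_{j\in\mathbb N}$ meet each residue class modulo $N_m$ once. Thus every orbit is dense and equidistributed in $\mathbb G$.

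Let $\mathcal D(\omega)=\{\pm h_i(w(\omega)):1\le i\le n\}$ if $w(\omega)\ne0$, and let $\mathcal D(\omega)$ be the unit sphere otherwise. The map $\mathcal D$ has a closed graph.

A *walk* consists of a phase $\omega\in\mathbb G$, an orthogonal matrix $R$, and a sequence $(y_j,\lambda_j)_{j\in\mathbb N}$ with $y_0=0$ and $\lambda_0=1$, each step of which has one of three types:

- (a) $\lambda_{j+1}=2\lambda_j$ and $y_{j+1}-y_j\in\lambda_j\mathcal D(\omega+j)$;
- (b) $\lambda_{j+1}=\lambda_j/2$ and $y_{j+1}=y_j$;
- (c) $\lambda_{j+1}=\lambda_j$ and $y_{j+1}-y_j=\pm\frac12\lambda_jRe_i$ for some $i$.

We write $J$ for the set of steps of type (a).

**Lemma 3.1.** *Let $k_m$ be fresh iterations of a run, with $\ell_{k_m}\to\infty$ and $U\cap[k_m,k_m+m)=\emptyset$. Let $k_m=k_{m,0}<k_{m,1}<\cdots$ list the fresh iterations from $k_m$ on. There are a subsequence and a walk such that, for every $j$,*

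$$t_{k_{m,j}}\to\omega+j,\qquad \frac{x_{k_{m,j}}-x_{k_m}}{\Delta_{k_m}}\to y_j,\qquad\frac{\Delta_{k_{m,j}}}{\Delta_{k_m}}\to\lambda_j.$$

*For fixed $j$ and large $m$ in the subsequence, $k_{m,j}\le k_m+2j$, and iteration $k_{m,j}$ is successful exactly when $j\in J$.*

*Proof.* On $[k_m,k_m+m)$ the largest mesh index seen so far is constant, and it was attained before $k_m$. All record iterations in this interval therefore repeat one earlier Halton index, and the fresh iterations use consecutive indices.

Every success is followed by a fresh iteration. A fresh failure is followed either by a fresh iteration, or by a record success with half the poll size. These cases give (a), (b), and (c).

Extract a diagonal subsequence along which $t_{k_m}$ converges in $\mathbb G$, the Householder reflection of the record index converges to some $R$, each type stabilizes, and each rescaled step converges. The result follows from (1) and the closed graph of $\mathcal D$. ∎

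Let $V\subset\mathbb G$ be nonempty and open. A *$V$-walk* is a walk in which $j\in J$ whenever $\omega+j\in V$. In the application, $V$ will be a set of phases at which the poll must succeed.

The $j$th *shift* of a walk has phase $\omega+j$, the same matrix $R$, and the sequence $((y_{j+r}-y_j)/\lambda_j,\ \lambda_{j+r}/\lambda_j)_{r\in\mathbb N}$. The set of $V$-walks is invariant under shifts. Since $V$ is open, it is also compact for termwise convergence. As orbits are dense, *every element of $\mathbb G$ is the phase of a limit of shifts of any given $V$-walk.*

Call $\omega$ *generic* if the coordinates of $w=w(\omega)$ are algebraically independent over $\mathbb Q$. Almost every $\omega$ is generic. The coordinates are then irrational, so adding $j$ to $\omega$ changes only finitely many digits, and

$$\tau_j:=w(\omega+j)-w\in\mathbb Q^n.$$

Irrational numbers have unique digit expansions, so no coordinate of $\tau_r-\tau_s$ vanishes when $r\ne s$. A walk with generic phase can thus be written as

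$$y_j=R\beta_j+S_j(w),\qquad S_j(X)=\sum_{r\in J,\ r<j}\mu_r\,h_{i_r}(X+\tau_r),\tag{2}$$

where $\beta_j\in\mathbb Q^n$ and $\mu_r=\pm\lambda_r$. The entries of $S_j$ belong to the field $\mathbb Q(X)$ of rational functions of $X=(X_1,\dots,X_n)$.

A walk is *rich* if its phase is generic and the closure of $\{\tau_j:j\in J\}$ has positive Lebesgue measure. A $V$-walk with generic phase is rich, since this closure contains $w(V)-w$.

### 3.2. Complex poles

The $j$th term of (2) has its poles on the quadric $\mathcal Q_j=\{X\in\mathbb C^n:\rho(X+\tau_j)=0\}$. We need a point at which exactly two of the relevant quadrics meet.

**Lemma 3.2.** *Consider a rich walk and an open set $O\subset\mathbb C^n$ of full measure. There are $r<s$ in $J$ and $z\in O\cap\mathcal Q_r\cap\mathcal Q_s$ such that $z\notin\mathcal Q_j$ for every other $j\le s$. Moreover, the vectors $a=z+\tau_r$ and $b=z+\tau_s$ are linearly independent, have no zero coordinate, and satisfy*

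$$a^Tb\ne0,\qquad a+b=z-\bar z.$$

*Proof.* Let $\sigma,\delta$ be independent standard Gaussian vectors in $\mathbb R^n$. Given them, draw $\eta$ uniformly from

$$\Sigma(\delta)=\{\eta\in\mathbb R^n:\eta^T\delta=0,\ \|\eta\|=\|\delta\|\}.$$

By rotation invariance, $\eta$ is standard Gaussian, and it is independent of $\sigma$. So $z=-\sigma+\mathrm i\eta$ belongs to $O$ almost surely. With positive probability, both $\sigma+\delta$ and $\sigma-\delta$ lie in the closure of $\{\tau_j:j\in J\}$. Fix an outcome with both properties and $\delta\neq0$.

Since $O$ is open and $\Sigma(\delta)$ varies continuously, a small perturbation gives $\sigma+\delta=\tau_r$ and $\sigma-\delta=\tau_s$ with distinct $r,s\in J$, while keeping $\eta\in\Sigma(\delta)$ and $z\in O$. Changing the sign of $\delta$ if necessary, we have $r<s$. Then $a=\delta+\mathrm i\eta$ and $b=-\delta+\mathrm i\eta$. This gives $\rho(a)=\rho(b)=0$, $a^Tb=-2\|\delta\|^2$, and the other assertions about $a$ and $b$.

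For $j\ne r,s$, we have $z\in\mathcal Q_j$ exactly when $\|\tau_j-\sigma\|=\|\delta\|$ and $(\tau_j-\sigma)^T\eta=0$. If the first equality holds, then $\tau_j-\sigma$ is not parallel to $\delta$, because it differs from $\pm\delta$. The second equality then confines $\eta$ to a closed nowhere dense subset of $\Sigma(\delta)$, which is empty if $n=2$. A last perturbation of $\eta$ avoids these finitely many sets. ∎

The next lemma is a standard algebraic fact. It carries relations from the real point $w$ to the complex poles.

**Lemma 3.3.** *Consider a possibly infinite system of polynomial equations in finitely many unknowns, with coefficients in $\mathbb Q(X)$. Suppose it has a complex solution at a point $X=w$ with algebraically independent coordinates. Then every point of $\mathbb C^n$ outside some proper algebraic subset is the center of a ball on which the system has a solution depending holomorphically on $X$.*

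Here each equation is required to hold wherever its coefficients are finite.

*Proof.* Since $\mathbb Q(w)\cong\mathbb Q(X)$, the equations generate a proper ideal. By the Nullstellensatz and the primitive element theorem, they have a solution whose entries are polynomials over $\mathbb Q(X)$ in one algebraic element $\xi$. Exclude the poles of the coefficients of these polynomials and of the monic minimal polynomial of $\xi$, as well as the zeros of its discriminant. Near any remaining point the minimal polynomial has a holomorphic root. Substituting this root for $\xi$ gives the solution. ∎

### 3.3. Algebraic hypersurfaces

We use repeatedly that nonzero polynomials of bounded degree, once their coefficient vectors are normalized, have a subsequence converging locally uniformly to a nonzero polynomial.

**Proposition 3.4.** *No nonzero polynomial vanishes at all the points $y_j$ of a rich walk, or of a $V$-walk.*

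*Proof.* Suppose that $P$, of degree $d$, vanishes on a $V$-walk. Then $P(y_j+\lambda_j\,\cdot)$ vanishes on its $j$th shift. A limit of shifts with generic phase is rich, and a limit of the normalized polynomials vanishes on it. It is therefore enough to consider a rich walk.

Scale $P$ so that one coefficient of degree $d$ equals $1$. Regard its other coefficients and the entries of $R$ as unknowns in the system

$$P(R\beta_j+S_j(X))=0,\qquad j\in\mathbb N.$$

Lemma 3.3 provides local holomorphic solutions $(P_X,R_X)$. Let $P_X^{\rm top}\ne0$ be the homogeneous part of degree $d$.

On a ball carrying such a solution, the holomorphic function $(X,X')\mapsto P^{\rm top}_X(X-X')$ is not identically zero. Neither is the real analytic function $z\mapsto P_z^{\rm top}(z-\bar z)$, which has the same Taylor coefficients in the variables $z,\bar z$. Hence the points $z$ near which some holomorphic solution exists with $P^{\rm top}_z(z-\bar z)\ne0$ form an open set $O$ of full measure.

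Take $z,r,s,a,b$ from Lemma 3.2. Choose $\zeta\in\mathbb C^n$ with $a^T\zeta=-\mu_ra_{i_r}$ and $b^T\zeta=-\mu_sb_{i_s}$, and put $X=z+\varepsilon\zeta$. Since $\rho(a+\varepsilon\zeta)=2\varepsilon a^T\zeta+O(\varepsilon^2)$, and likewise for $b$,

$$\varepsilon\mu_rh_{i_r}(X+\tau_r)\to a,\qquad\varepsilon\mu_sh_{i_s}(X+\tau_s)\to b\qquad(\varepsilon\to0).$$

The other terms of $R_X\beta_{s+1}+S_{s+1}(X)$ stay bounded. Therefore

$$0=\varepsilon^dP_X\bigl(R_X\beta_{s+1}+S_{s+1}(X)\bigr)\ \to\ P_z^{\rm top}(a+b)=P_z^{\rm top}(z-\bar z)\ne0,$$

a contradiction. ∎

### 3.4. Convex hypersurfaces

A convex hypersurface need not satisfy any polynomial equation. We will show that a walk on it would nevertheless produce a polynomial relation among the Jacobians of the $S_j$. The following lemma excludes that relation.

**Lemma 3.5.** *For a rich walk, no matrix $A$ satisfies $\det(A+DS_j(w))=0$ for all $j$.*

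*Proof.* Otherwise Lemmas 3.3 and 3.2 give $z,r,s,a,b$ and a holomorphic matrix $A_X$ near $z$ such that $\det(A_X+DS_{s+1}(X))=0$ off $\mathcal Q_r\cup\mathcal Q_s$. Differentiation gives

$$Dh_i(c)=-\frac2{\rho(c)}\bigl(c_iI+c\,h_i(c)^T\bigr).\tag{3}$$

For $X$ near $z$, write $B=A_X+DS_s(X)$, $c=X+\tau_s$, $i=i_s$, $h=h_i(c)$, and $\kappa=-2\mu_sc_i/\rho(c)$. Then $c_i\ne0$ and

$$A_X+DS_{s+1}(X)=(\kappa I+B)+\frac\kappa{c_i}\,ch^T,\qquad h=e_i+\frac\kappa{\mu_s}c,\qquad h^Tc=-c_i.$$

Let $X\notin\mathcal Q_s$ tend to a point of $\mathcal Q_s\setminus\mathcal Q_r$ near $z$. Then $B$ converges and $|\kappa|\to\infty$, so $\kappa I+B$ is invertible. The determinant formula for a rank-one update yields

$$0=c_i+\kappa h^T(\kappa I+B)^{-1}c=-h^TB(\kappa I+B)^{-1}c=-\Bigl(\frac h\kappa\Bigr)^TB\Bigl(I+\frac B\kappa\Bigr)^{-1}c.$$

Since $h/\kappa\to c/\mu_s$, we conclude that $c^TBc=0$ on $\mathcal Q_s\setminus\mathcal Q_r$ near $z$.

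The gradients $2a$ and $2b$ of the two quadrics at $z$ are independent, so we can let $X\to z$ within $\mathcal Q_s\setminus\mathcal Q_r$. By (3), $\rho(X+\tau_r)^2B\to4\mu_ra_{i_r}aa^T$, while $c\to b$. Hence $4\mu_ra_{i_r}(a^Tb)^2=0$, which contradicts Lemma 3.2. ∎

**Proposition 3.6.** *Let $g:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. Suppose that, for some vector $v$ and some $\gamma>0$,*

$$g(y+tv)\le g(y)-\gamma t\qquad\text{for all }y\in\mathbb R^n,\ t\ge0.\tag{4}$$

*Then $g$ does not vanish at all the points of a $V$-walk.*

*Proof.* Fix $L,v,\gamma,V$. Let $\mathcal X$ be the set of pairs formed by a $V$-walk and a function as in the statement that vanishes on it. Suppose $\mathcal X\ne\emptyset$. By the Arzelà–Ascoli theorem, $\mathcal X$ is compact. It is invariant under shifts, where the $j$th shift of $g$ is $g_j(y)=g(y_j+\lambda_jy)/\lambda_j$.

Let $E(g)$ be the subspace of directions along which $g$ is constant. Choose a pair in $\mathcal X$ for which $E=E(g)$ has maximal dimension, and let $\pi$ be the orthogonal projection onto $E^\perp$. For each generic $\tilde\omega$, select a limit of shifts of this pair with phase $\tilde\omega$. Denote its points by $\tilde y_j$ and its function by $\tilde g$. These walks are rich and share the same matrix $R$. Since $E(\tilde g)\supset E$, maximality gives $E(\tilde g)=E$.

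*Step 1. There is a countable family of functions $G$ such that every $\tilde g$ has the form $G(\phi+\cdot)$ with $\phi\in E^\perp$.*

Consider the closed convex cone $C=\{e\in E^\perp:\tilde g(te)\le0\ \text{for all }t\ge0\}$. It contains $\pi v\ne0$. It contains no line, because a convex function that is bounded above on a line is constant in that direction [11, section 8]. So some $\nu\in\mathbb Q^n$ satisfies $\nu^Te<0$ on $C\setminus\{0\}$.

Put $K=\{y\in E^\perp:g(y)\le0\}$ and

$$K_j=(K-\pi y_j)/\lambda_j=\{y\in E^\perp:g_j(y)\le0\}.$$

Along the sequence of shifts defining $\tilde g$, the convex sets $\{y\in K_j:\nu^Ty\ge0\}$ eventually lie in a fixed ball. Indeed, they contain $0$, so otherwise a limit of normalized points would be a unit vector $e\in C$ with $\nu^Te\ge0$.

It follows that $y\mapsto\nu^Ty$ attains its maximum on $K$. Fix a maximizer $z_\nu$, depending only on $\nu$. We have $g(z_\nu)=0$ because $\pi\nu\ne0$, and the vectors $(\pi y_j-z_\nu)/\lambda_j$ are bounded. Along a further subsequence they converge to some $\phi\in E^\perp$, and $\lambda_j\to\lambda\in2^{\mathbb Z}\cup\{0,\infty\}$. Then

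$$\tilde g(y)=G(\phi+y),\qquad G(y)=\lim_{\theta\to\lambda}\frac{g(z_\nu+\theta y)}\theta.$$

The limit exists because the quotient is bounded and monotone in $\theta>0$. There are countably many pairs $(\nu,\lambda)$, which proves the claim.

*Step 2. For each $\tilde\omega$ and all large $N$, no unit vector $e\in E^\perp$ makes all the one-sided directional derivatives $\tilde g'(\tilde y_j;e)$, $j\le N$, vanish.*

Otherwise, by compactness of the sphere and continuity in $e$, one vector $e$ would make them vanish for all $j$. Each convex function $t\mapsto\tilde g(\tilde y_j+te)$ would then be minimal at $t=0$. The function $y\mapsto\inf_t\tilde g(y+te)$ would be finite, convex, and $L$-Lipschitz, would satisfy (4), and would vanish on the walk. It is constant along $E+\mathbb Re$, which contradicts maximality.

*Step 3. A Lipschitz estimate for the translation $\phi$.*

Put $w=w(\tilde\omega)$, and use (2) to write $\tilde y_j=Y_j(w)$ with $Y_j=R\beta_j+S_j$. For $N$ as in Step 2, let

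$$Z=\{(X,\psi)\in\mathbb R^n\times E^\perp:\ G(\psi+Y_j(X))=0\ \text{ for } j\le N\},$$

where $X$ avoids the finitely many real poles. Then $(w,\phi)\in Z$. We claim that, for some integer $M\geq 1$,

$$\|\psi-\phi\|\le M\|X-w\|\quad\text{for all }(X,\psi)\in Z\text{ within }1/M\text{ of }(w,\phi).\tag{5}$$

If not, there are points $(X_m,\psi_m)\to(w,\phi)$ in $Z$ with $\theta_m=\|\psi_m-\phi\|>m\|X_m-w\|$. We may assume that $(\psi_m-\phi)/\theta_m$ tends to a unit vector $e\in E^\perp$. The equations of $Z$ then read $\tilde g(\tilde y_j+\theta_m(e+o(1)))=0$. Thus $\tilde g'(\tilde y_j;e)=0$ for $j\le N$, contrary to Step 2.

*Step 4. Conclusion.*

Since $R$ is fixed and the other coefficients in (2) are rational, only countably many tuples $(G,Y_0,\dots,Y_N)$ occur. Fix one of them, an integer $M$, and a rational ball of diameter less than $1/M$. The points of $Z$ in this ball that satisfy (5) form the graph of a Lipschitz map. Extend it to a Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$.

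For $j\le N$, the locally Lipschitz map $\Phi+Y_j$ sends the Borel set $T=\{X:(X,\Phi(X))\in Z\}$ into $G^{-1}(0)$. By (4), $G^{-1}(0)$ meets each line parallel to $v$ at most once, so it has measure zero. The area formula [6] implies that a locally Lipschitz map has zero Jacobian determinant almost everywhere on a measurable set whose image is null. Hence

$$\det\bigl(D\Phi(X)+DS_j(X)\bigr)=0\qquad(j\le N)$$

for all $X\in T$ outside a null set.

Choose a generic $\tilde\omega$ for which $w$ avoids all of these countably many null sets. For its walk and every large $N$, the equations $\det(A+DS_j(w))=0$, $j\le N$, have a solution $A$. By the Hilbert basis theorem, a single $A$ solves them for all $j$. This contradicts Lemma 3.5. ∎

### 3.5. Sufficient decrease and stationarity

**Definition 3.7.** A *blow-up* of $f$ at $\hat x$ is a locally uniform limit of functions

$$y\mapsto\frac{f(z_m+\theta_my)-f(z_m)}{\theta_m},\qquad z_m\to\hat x,\quad\theta_m\downarrow0.$$

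We call $f$ *structured* at $\hat x$ if it is Lipschitz near $\hat x$ and each blow-up $g$ is convex or algebraic. Here *algebraic* means that $Q(y,g(y))\equiv0$ for some nonzero polynomial $Q$.

Suppose that $f$ is Lipschitz near a nonstationary point $\hat x$. Then there are a unit vector $v$ and $\gamma,\varepsilon>0$ such that

$$x+td\in\Omega\quad\text{and}\quad f(x+td)\le f(x)-\gamma t\tag{6}$$

whenever $x\in\Omega$, $\|x-\hat x\|<\varepsilon$, $\|d-v\|<\varepsilon$, and $0<t<\varepsilon$. Define the open set

$$V=\{\omega\in\mathbb G:\ w(\omega)\ne0,\ \|h_1(w(\omega))-v\|<\varepsilon/2\}.$$

It is nonempty, because $h_1$ is invariant under scaling, $h_1(e_1-v)=v$ for $v\ne e_1$, and $h_1(e_2)=e_1$. By (1) and (6),

$$\text{iteration }k\text{ succeeds if }t_k\in V\text{ and }\|x_k-\hat x\|+\Delta_k\text{ is small enough.}\tag{7}$$

**Proposition 3.8.** *Consider a run, and let $f$ be structured at a nonstationary point $\hat x$. There is an integer $N\ge1$ such that*

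$$f(x_{k+N})\le f(x_k)-\Delta_k/N$$

*whenever $\|x_k-\hat x\|\le1/N$, $\Delta_k\le1/N$, and $U\cap[k,k+N)=\emptyset$.*

*Proof.* Suppose not, and take a violating iteration for each $N=m+1$. If it is a record iteration, it succeeds, and we replace it by the next one. This gives fresh iterations $k_m$ with $x_{k_m}\to\hat x$, $\Delta_{k_m}\to0$, $U\cap[k_m,k_m+m)=\emptyset$, and

$$0\le f(x_{k_m})-f(x_{k_m+m})\le\Delta_{k_m}/m.\tag{8}$$

Lemma 3.1 yields a walk, which is a $V$-walk by (7). Along a further subsequence, the functions $(f(x_{k_m}+\Delta_{k_m}\,\cdot)-f(x_{k_m}))/\Delta_{k_m}$ converge to a Lipschitz blow-up $g$. From (8), the monotonicity of $f(x_k)$, and (6), we obtain

$$g(y_j)=0,\qquad g(y_j+tv)\le-\gamma t\qquad(j\in\mathbb N,\ t>0).\tag{9}$$

Suppose $g$ is convex. For every $y$, the quotient $(g(y+tv)-g(y))/t$ is nondecreasing in $t$. By (9) and Lipschitz continuity, its limit as $t\to\infty$ is at most $-\gamma$. So (4) holds, and Proposition 3.6 is contradicted.

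Suppose $g$ is algebraic. Write its polynomial as $Q(y,\xi)=\xi^rQ_1(y,\xi)$ with $Q_1(\cdot,0)\not\equiv0$. By (9), $Q_1(y_j+tv,\,g(y_j+tv))=0$ for $t>0$. Letting $t\downarrow0$ gives $Q_1(y_j,0)=0$ for all $j$, and Proposition 3.4 is contradicted. ∎

We can now prove the main theorem.

**Theorem 3.9.** *Consider any run of OrthoMADS with an empty search step, on any feasible set. Suppose that $(x_k,\Delta_k)\to(\hat x,0)$ along a subsequence and that $f$ is structured at $\hat x$. Then $\hat x$ is stationary. In particular, every refined point at which $f$ is structured is stationary.*

*Proof.* Suppose not, and take $N$ from Proposition 3.8. The values $f(x_k)$ decrease to $f(\hat x)$, and $\sum_{j\in U}\Delta_j=2$. Hence

$$\Psi_k=N\bigl(f(x_k)-f(\hat x)\bigr)+2^N\sum_{j\in U,\ j\ge k}\Delta_j$$

is nonincreasing and tends to zero.

Call $k$ *close* if $\|x_k-\hat x\|\le1/N$ and $\Delta_k\le1/N$. Every close $k$ satisfies

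$$\Delta_k\le\Psi_k-\Psi_{k+N}.$$

This follows from Proposition 3.8 if $U\cap[k,k+N)$ is empty, and from $\Delta_k\le2^N\Delta_j$ if this set contains some $j$.

Choose $k$ with $\|x_k-\hat x\|+\Delta_k+2^N\Psi_k\le1/N$. If $k,k+N,\dots,k+iN$ are close, then $\sum_{r=0}^i\Delta_{k+rN}\le\Psi_k$. The poll size at most doubles at each iteration, so both $\Delta_{k+(i+1)N}$ and $\|x_{k+(i+1)N}-x_k\|$ are at most $2^N\Psi_k$. Thus $k+(i+1)N$ is close as well.

By induction, $\sum_j\Delta_j<\infty$. The whole sequence therefore converges to $\hat x$, and $\Delta_j\to0$. The iterations in $U$ use all Halton indices from $p_n$ on, and infinitely many of these indices lie in $V$. By (7), some iteration in $U$ succeeds, a contradiction. ∎

## 4. Applications and an example

### 4.1. Composite and convex problems

**Proposition 4.1.** *Each of the following functions is structured at every point:*

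1. *$f=\varphi\circ F$, with $F:\mathbb R^n\to\mathbb R^s$ of class $C^1$ and $\varphi:\mathbb R^s\to\mathbb R$ convex;*
2. *$f=\varphi\circ F$, with $F$ of class $C^1$ and $\varphi$ locally Lipschitz and semialgebraic;*
3. *a piecewise $C^1$ function, that is, a continuous selection of finitely many $C^1$ functions $f_i$.*

*Proof.* All three are locally Lipschitz; see [12] for the third. In the first two cases,

$$F(z_m+\theta_my)=F(z_m)+\theta_mDF(\hat x)y+o(\theta_m)$$

locally uniformly in $y$. A blow-up $g$ is therefore the limit of

$$g_m(y)=\bigl[\varphi(F(z_m)+\theta_mDF(\hat x)y)-\varphi(F(z_m))\bigr]/\theta_m.$$

In case 1 these functions are convex, and so is $g$.

In case 2, the graph of $g_m$ is an affine preimage of the graph of $\varphi$. It is described by sign conditions on polynomials whose number and degrees are bounded independently of $m$. At each point of the graph, one of those that are not identically zero must vanish, since a graph has no interior. Their product is a nonzero polynomial of bounded degree vanishing on the graph. A normalized limit shows that $g$ is algebraic.

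In case 3, pass to a subsequence along which $(f_i(z_m)-f(z_m))/\theta_m\to c_i\in[-\infty,\infty]$ for each $i$. Given $y$, some $f_i$ agrees with $f$ at $z_m+\theta_my$ infinitely often. Then $c_i$ is finite and $g(y)=c_i+\nabla f_i(\hat x)^Ty$. So the graph of $g$ lies in a finite union of hyperplanes. ∎

The algorithm does not need to know the decomposition, and $F$ may be an arbitrary $C^1$ black box.

**Corollary 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $\Omega$ be closed and convex with nonempty interior. Every bounded run satisfies $f(x_k)\to\min_\Omega f$.*

*Proof.* The run has a refined point $\hat x\in\Omega$, which is stationary. For $z$ in the interior of $\Omega$, the vector $z-\hat x$ is hypertangent, and convexity gives $f(z)-f(\hat x)\ge f^\circ(\hat x;z-\hat x)\ge0$. Such points $z$ are dense in $\Omega$, and $f(x_k)\downarrow f(\hat x)$. ∎

### 4.2. Semialgebraic problems

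**Theorem 4.3.** *Let $f$ be locally Lipschitz and semialgebraic, and let $\Omega$ be arbitrary. In every bounded run with an empty search step, $\Delta_k\to0$ and every accumulation point is stationary.*

*Proof.* By Theorem 3.9 and Proposition 4.1, it suffices to show that $\ell_k\to\infty$. Suppose instead that $\ell_k\le l_0$ infinitely often. There are then infinitely many successes, so $f(x_k)>f^*:=\lim f(x_k)$ for all $k$. All accumulation points lie on the boundary of the semialgebraic set $\{f>f^*\}$. This boundary is contained in the zero set $\mathcal Z$ of a nonzero polynomial $P$. Hence $\operatorname{dist}(x_k,\mathcal Z)\to0$.

Fix $m\ge1$, and put $N=N_m$ and $l=\max\{l_0,m\}$. Since $\limsup\ell_k=\infty$, the mesh index descends from $l+N$ to $l$ infinitely often while staying between these two values. Let $\mathcal I$ consist of the first $N$ iterations of such a descent. At least half of them succeed. If the descent is late enough, then all $k\in\mathcal I$ are fresh and satisfy

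$$\operatorname{dist}(x_k,\mathcal Z)\le\Delta_k/m.\tag{10}$$

We use the counting argument of Pliss [9]. Call $k\in\mathcal I$ *good* if at least a quarter of the iterations succeed in every interval $[k,k')\subset\mathcal I$. Working from left to right, cover the other elements of $\mathcal I$ by disjoint intervals in which fewer than a quarter succeed. Their total length $b$ satisfies $N/2\le b/4+N-b$, so $b\le2N/3$. Thus at least $N/3-m$ good iterations $k$ satisfy $[k,k+m)\subset\mathcal I$.

The Halton indices of these iterations are distinct modulo $N$. The union $\mathcal A_m\subset\mathbb G$ of their residue classes therefore has measure at least $1/3-m/N_m$. The set $\limsup_m\mathcal A_m$ has measure at least $1/3$, so it contains a generic $\omega$.

For infinitely many $m$ we can thus choose one of these good iterations $k_m$ with $t_{k_m}\equiv\omega\pmod{N_m}$. Lemma 3.1 gives a walk with phase $\omega$ in which $|J\cap[0,j)|\ge j/4$ for all $j$. By equidistribution, the closure of $\{w(\omega+j):j\in J\}$ has at least a quarter of the volume of the cube. So the walk is rich.

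By (10), a normalized limit of the polynomials $P(x_{k_m}+\Delta_{k_m}\,\cdot)$ vanishes on this walk. This contradicts Proposition 3.4. ∎

### 4.3. A run that does not converge

A record iteration keeps its directions until it fails. This lets the iterates travel far along one line while the poll size stays small.

**Theorem 4.4.** *For every $n\ge2$ there is a line $\Lambda\subset\mathbb R^n$ with the following property. For the convex quadratic $f=\operatorname{dist}(\cdot,\Lambda)^2$, with $\Omega=\mathbb R^n$, $x_0=0$, and an empty search step, the run does not depend on the polling order. It is bounded, and its accumulation points form the nondegenerate segment $\{x\in\Lambda:0\le e_1^Tx\le1\}$.*

*Proof.* We prescribe the run up to iterations $k_0<k_1<\cdots$ and construct open sets of lines $\mathcal L_m$ such that

- (i) for each line in $\mathcal L_m$, every run agrees with the prescribed one up to $x_{k_m}$;
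- (ii) some line in $\mathcal L_m$ passes through $z_m:=x_{k_m}$.

Let $k_0=0$. Let $\mathcal L_0$ consist of the lines that meet the open unit ball and make an angle less than $\pi/4$ with $e_1$.

*Choice of a direction.* Given stage $m$, the unit vectors $d$ with $z_m+\mathbb Rd\in\mathcal L_m$ form a nonempty open symmetric set. Continue the run provisionally by declaring every iteration a failure. After finitely many fresh iterations, all iterations are records with consecutive Halton indices. By (1), their normalized directions are dense in the sphere.

Delete from the open set the normalized directions of these fresh iterations, and the finitely many normalized directions that can occur at mesh indices $0,\dots,m$. Let $k\ge k_m$ be the first iteration having a normalized direction $d$ in what remains. It is a record iteration, and $\ell_k>m$. Choose the sign of $d$ so that $(-1)^me_1^Td>0$. Keep the failures in $[k_m,k)$; none of them has a direction parallel to $d$.

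*Motion along the direction.* From iteration $k$ on, declare a success exactly when the poll contains a step that is a positive multiple of $d$, and take that step. An iteration at mesh index $\ell_k$ repeats the directions of iteration $k$, so it succeeds. An iteration at mesh index $m$ fails. The mesh index therefore stays in $[m,\ell_k]$, and there are infinitely many steps, each of length between $4^{-\ell_k}$ and $2^{-m}$.

Stop after the first step that makes the first coordinate at least $1$ if $m$ is even, or at most $0$ if $m$ is odd. This defines $k_{m+1}$ and $z_{m+1}$.

*Choice of the lines.* Tilt $\Lambda^0=z_m+\mathbb Rd$ about $z_{m+1}$ by a small angle $\theta>0$, obtaining $\Lambda^1\in\mathcal L_m$. On $\Lambda^0$ we have

$$\operatorname{dist}(x,\Lambda^1)=\|x-z_{m+1}\|\sin\theta.$$

Each prescribed step of this stage is thus a strict improvement, and the opposite step is strictly worse. The finitely many other poll points of the stage lie off $\Lambda^0$. For small $\theta$ they too are strictly worse than their poll centers.

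These strict inequalities persist on an open neighborhood $\mathcal L_{m+1}$ of $\Lambda^1$, which gives (i) and (ii). Taking $\theta$ and the neighborhood small, we also ensure that $\mathcal L_{m+1}$ has compact closure in $\mathcal L_m$, and that the iterates of this stage lie within $2^{-m}$ of each of its lines.

Finally, take $\Lambda\in\bigcap_m\mathcal L_m$. The run for $\Lambda$ is the prescribed one. Its distance to $\Lambda$ tends to zero, and its first coordinate crosses $[0,1]$ infinitely often, with steps and overshoots tending to zero. ∎

## 5. Discussion

The Halton sequence was brought into MADS to make the directions dense and reproducible. Combined with the Householder transformation, it has a further effect. Near a nonstationary point of a structured function, every block of a fixed number of small steps either reduces the record poll size or decreases $f$ by an amount proportional to the poll size. For such functions, the poll reaches stationarity with simple decrease, in any order, and without an assumption on the refining directions.

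The results have three limitations. First, the search step is empty, so the optimistic search used in the experiments of [1] is not covered. The example in [4] shows, for another method, that search steps can defeat dense directions. Second, the integer $N$ of Proposition 3.8 comes from a compactness argument, and we obtain no complexity bound. Third, we make no claim for Lipschitz functions that have a blow-up which is neither convex nor algebraic.

## References

[1] M. A. Abramson, C. Audet, J. E. Dennis, Jr., and S. Le Digabel, *OrthoMADS: A deterministic MADS instance with orthogonal directions*, SIAM J. Optim., 20 (2009), pp. 948–966.

[2] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[3] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

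[4] P.-Y. Bouchet, C. Audet, and L. Bourdin, *Convergence towards a local minimum by direct search methods with a covering step*, arXiv:2401.07097, 2024.

[5] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[7] P. J. Grabner, P. Hellekalek, and P. Liardet, *The dynamical point of view of low-discrepancy sequences*, Unif. Distrib. Theory, 7 (2012), pp. 11–70.

[8] D. Greenstein and N. Hallak, *Achieving directional-stationarity from a single random direction step*, arXiv:2605.22045, 2026.

[9] V. A. Pliss, *On a conjecture of Smale*, Differ. Uravn., 8 (1972), pp. 268–282.

[10] E. S. Riis, M. J. Ehrhardt, G. R. W. Quispel, and C.-B. Schönlieb, *A geometric integration approach to nonsmooth, nonconvex optimisation*, Found. Comput. Math., 22 (2022), pp. 1351–1394.

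[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[12] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.
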